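# Finite-Length Bounds on Hypothesis Testing Between Arbitrary Hidden Markov or Finite-Dimensional Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** The basic question of Binary Hypothesis Testing (BHT) is how small the Type II error can be made with $n$ observations under a restriction on the Type I error. We answer it, up to a factor polynomial in $n$ in each of the two errors, for every pair of finite-dimensional sources on a finite alphabet. This class contains all finite-state hidden Markov sources and all outcome processes of a repeated measurement on a finite-dimensional quantum system. No stationarity, ergodicity, positivity or decoupling is assumed. Unless the sources can eventually be distinguished without error, the tradeoff is the minimum of finitely many Hoeffding curves. The classical formulas of Chernoff and Hoeffding can fail even for 1-dependent sources of full support. For hidden Markov sources we identify the curves and bound the degree of the polynomial factor. Finally, all sub-exponentially vanishing restrictions give the same Type II exponent, but reaching it can take a sample size doubly exponential in the number of states.

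**Index Terms.** Hypothesis testing, finite-length analysis, error exponent, hidden Markov sources, repeated quantum measurements.

## I. Introduction

BHT is the standard model of signal detection, and in many of its applications the observations have memory. Let $P$ and $Q$ be two sources, that is, laws of random processes, on a finite alphabet $\mathbb X$. Consider

$$H_0:\ X_1^n\sim P,\qquad H_1:\ X_1^n\sim Q .$$

A test $\phi:\mathbb X^n\to\{0,1\}$ has Type I error $P_0(\phi)=P(\phi=1)$ and Type II error $P_1(\phi)=Q(\phi=0)$. We study

$$\beta_n(\epsilon)=\min\{P_1(\phi):P_0(\phi)\le\epsilon\}.$$

Two related quantities are the weighted Bayes risk and the Rényi sum. For real $a,b$ and $s\in[0,1]$, they are

$$M_n(a,b)=\min_\phi\,[e^aP_0(\phi)+e^bP_1(\phi)]=\sum_{x\in\mathbb X^n}\min\{e^aP(x),e^bQ(x)\},$$

$$H_n(s)=\sum_{x\in\mathbb X^n:\,P(x)Q(x)>0}P(x)^sQ(x)^{1-s}.$$

Without memory, one convex function governs the whole tradeoff.

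**Lemma 1** (Chernoff [2], Hoeffding [3]). *Let $P$ and $Q$ be memoryless with the same support, and let $\psi=\log H_1$. Then $\frac1n\log M_n(0,0)\to\min_s\psi(s)$ and, for $r>0$,*

$$\lim_{n\to\infty}-\frac1n\log\beta_n(e^{-nr})=\sup_{0\le s<1}\frac{-sr-\psi(s)}{1-s}.\tag{1}$$

As $r\downarrow0$, the right side tends to Stein's exponent $D(P\|Q)$.

### A. Finite-Length Context and Contribution

A limit is of practical use only if one knows how many samples are needed to approach it. For memoryless sources, Strassen [4] treated a fixed $\epsilon$. Espinosa, Silva and Piantanida [1] treated restrictions $\epsilon_n$ that vanish sub-exponentially, and bounded the gap to Stein's exponent by $O(\sqrt{\log(1/\epsilon_n)/n})$. They then studied the critical sample size beyond which $e^{-nD(P\|Q)}$ can stand in for $\beta_n(\epsilon_n)$.

This paper determines what can stand in for $\beta_n(\epsilon_n)$ when the sources have memory. We call $P$ and $Q$ *finite-dimensional* if, for all words,

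$$P(x_1^n)=\pi A_{x_1}\cdots A_{x_n}\tau,\qquad Q(x_1^n)=\nu B_{x_1}\cdots B_{x_n}\tau',\tag{2}$$

for complex $d\times d$ matrices $A_x,B_x$, row vectors $\pi,\nu$ and column vectors $\tau,\tau'$. There are two main examples.

- A *hidden Markov source* has $A_x\ge0$ entrywise, $\sum_xA_x$ stochastic, $\pi$ a probability vector and $\tau=\mathbf 1$.
- A *repeated quantum measurement* has $P(x_1^n)=\operatorname{tr}[\varrho\,\mathcal E_{x_1}\circ\cdots\circ\mathcal E_{x_n}(I)]$, where $\varrho$ is a density matrix and the $\mathcal E_x$ are completely positive maps with unital sum.

Our contribution is a two-sided bound on $\beta_n(\epsilon)$ for all pairs (2) and all $n\ge2$. The two sides match up to polynomial factors in $\epsilon$ and $\beta_n$.

### B. Related Work

For irreducible Markov chains, Natarajan [6] found the exponents and Watanabe and Hayashi [7] gave finite-length bounds. Han [8] expressed the exponents of general sources through the information spectrum. Minima over pairs of components are known to arise for mixtures [8], [9]. For general hidden Markov sources, Kiefer and Sistla [10] proved exponential error bounds for distinguishable pairs. Darwin and Kiefer [11] proved almost sure convergence of the normalized log-likelihood ratio.

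The closest results are those of Benoist, Cuneo, Jakšić, Pautrat, Pillet and Shirikyan [12]–[14]. They obtain the Chernoff and Hoeffding exponents of stationary repeated quantum measurements under a joint decoupling condition, Assumption (C) of [13]. It asks that any two words can be joined by a short word at bounded cost under both sources simultaneously. We remove this condition, show how the formula must then change, and reduce the remainder in the logarithms of the errors from $o(n)$ to $O(\log n)$.

Several tools come from elsewhere. The use of compactness to find joining words follows Feng [15]. Bochi and Morris [16] decomposed products of norms of invertible matrices into finitely many quasi-multiplicative parts. Our decomposition is in that spirit, but it must handle singular matrices and record which parts can follow one another. Automata on irreducible unions of subspaces come from Bell and Smertnig [17]. Factorization forests [18] were used to compare distance automata in [19]. Rearrangement of pieces is familiar from the approximation of subadditive functions [20].

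### C. Notations and Organization

Logarithms are natural. The sets of all words and of nonempty words are $\mathbb X^*$ and $\mathbb X^+$. For a word $y$, $|y|$ is its length, $y_{\le t}$ its prefix of length $t$, and $y_{>t}$ the remaining suffix. We write $A_y$ for the product of the matrices along $y$. Matrices carry the Frobenius norm.

Section II states the results and Section III illustrates them. Section IV proves Theorem 1 from a decomposition that is established in Section V.

## II. Main Result

We say that $P$ and $Q$ *overlap* if for every $n$ some word of length $n$ has positive probability under both. Otherwise $\beta_n(\epsilon)=0$ for all large $n$.

**Theorem 1.** *Let $P$ and $Q$ be overlapping finite-dimensional sources. There are a constant $C$ and a finite nonempty family of continuous convex functions $\psi_\gamma:[0,1]\to(-\infty,0]$ such that the following hold for every $n\ge2$.*

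*(i) For all real $a,b$,*

$$\Big|\log M_n(a,b)-\max_\gamma\min_{0\le s\le1}\big[sa+(1-s)b+n\psi_\gamma(s)\big]\Big|\le C\log n .\tag{3}$$

*(ii) Put $\Delta_n=(C+1)\log n$ and*

$$E(r)=\min_\gamma\ \sup_{0\le s<1}\frac{-sr-\psi_\gamma(s)}{1-s}\in[0,\infty].$$

*For all $\epsilon\in(0,1)$,*

$$nE\Big(\frac{\log(1/\epsilon)+\Delta_n}{n}\Big)-\Delta_n\ \le\ -\log\beta_n(\epsilon)\ \le\ nE\Big(\frac{\log(1/\epsilon)-\Delta_n}{n}\Big)+\Delta_n .\tag{4}$$

*(iii) With $\psi=\max_\gamma\psi_\gamma$, for all $s\in[0,1]$,*

$$e^{-C}e^{n\psi(s)}\le H_n(s)\le n^Ce^{n\psi(s)}.\tag{5}$$

For hidden Markov sources the family is explicit. The *product graph* has the pairs of hidden states as vertices. It has an edge $(i,l)\to(i',l')$ labelled $x$ whenever $A_x(i,i')B_x(l,l')>0$. Call a strongly connected component $\mathcal C$ *cyclic* if it contains an edge. For such a component and any $(i,l)\in\mathcal C$, put

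$$\varphi_{\mathcal C}(s)=\limsup_{m\to\infty}\frac1m\log\sum_{|y|=m}A_y(i,i)^sB_y(l,l)^{1-s},\tag{6}$$

where the sum runs over the words for which both entries are positive.

**Theorem 2.** *Let $P$ and $Q$ be overlapping hidden Markov sources with at most $d$ states. Suppose all positive entries of $\pi,\nu,A_x,B_x$ are at least $\kappa$. For each path $\gamma$ of the product graph that starts in $\operatorname{supp}\pi\times\operatorname{supp}\nu$ and meets a cyclic component, let*

$$\psi_\gamma=\max\{\varphi_{\mathcal C}:\mathcal C\text{ is a cyclic component met by }\gamma\}.$$

*Theorem 1 holds with these finitely many functions, and with $C$ bounded by a universal polynomial in $d$ and $\log(1/\kappa)$.*

**Corollary 1.** *Under the assumptions of Theorem 1:*

*(a) If $\epsilon_n\to0$ and $\log(1/\epsilon_n)=o(n)$, then*

$$-\frac1n\log\beta_n(\epsilon_n)\to D_*:=\lim_{s\uparrow1}\frac{-\psi(s)}{1-s}\in[0,\infty].$$

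*(b) For all but finitely many $r>0$, $-\frac1n\log\beta_n(e^{-nr})\to E(r)$.*

*(c) The exponent of the Bayes error is $\xi=-\max_\gamma\min_s\psi_\gamma(s)$.*

### A. Interpretation and Discussion of Theorem 1

**1:** Lemma 1 would suggest $\min_s\max_\gamma$ in (3). The correct order is $\max_\gamma\min_s$. Each $\gamma$ describes a collection of regimes that one observation sequence can visit under both hypotheses. Time sharing is possible within a collection, but in general not between collections.

**2:** The constant is uniform in $a$, $b$ and $\epsilon$. One formula therefore covers fast polynomial, stretched exponential and exponential restrictions.

**3:** The order $\log n$ in (3) cannot be improved, since memoryless sources already have a prefactor of order $n^{-1/2}$ [5].

**4:** By (5), $D_*$ is the left limit at order one of the Rényi divergence rate. Corollary 1(a) thus extends the insensitivity to sub-exponential restrictions discussed in [1] to all the pairs of Theorem 1.

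**5:** The upper bound in (4) is infinite when $\epsilon>e^{-\Delta_n}$, so the theorem gives no second-order term at a fixed $\epsilon$. Outside the hidden Markov case, $C$ comes from compactness and is not explicit.

## III. Practical Implications of Theorem 1

By (4), the normalized tradeoff at length $n$ lies within $\Delta_n/n$ of the curve $E$ in each coordinate. For hidden Markov sources, accuracy $\delta$ in this sense is reached at a sample size polynomial in $d$, $\log(1/\kappa)$ and $1/\delta$. No mixing time enters. Lemma 2 below also shows that finite sums over words of length about $m$ determine (6) to within $O(1/m)$. The next two examples show that neither (1) nor $e^{-nD_*}$ can play the role of $E$.

**Example 1 (the classical formulas fail).** Let $(U_t,V_t)_{t\ge0}$ be i.i.d. on $\{0,1\}^2$, and observe $X_t=(U_t\oplus U_{t-1},V_t)$. On the points $(0,0),(1,0),(0,1),(1,1)$, use the law $(16,1,4,1)/22$ under $H_0$ and $(4,1,1,16)/22$ under $H_1$. Both sources are stationary, 1-dependent, two-state hidden Markov sources of full support.

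Recover the $U_t$ as if $U_0$ were $0$. This bijection turns each source into a mixture of two memoryless sources that differ by a flip of $U$. Up to constant factors, $M_n$ and $H_n$ are then the largest of the corresponding quantities for the four pairs of components. Hence Theorem 1 holds with

$$\psi_0(s)=\log\frac{1+5\cdot4^s+16^{1-s}}{22},\qquad\psi_1(s)=\psi_0(1-s).$$

The Bayes exponent satisfies $22e^{-\xi}=1+\frac{15}2(32/5)^{1/3}=14.92\ldots$. Chernoff's formula instead gives $\xi'=-\min_s\psi(s)$, with $22e^{-\xi'}=15$. Also $E(\xi)\ge\xi$, whereas the right side of (1) at $r=\xi$ is at most $\xi'<\xi$.

**Example 2 (a doubly exponential critical sample size).** We use a counter automaton from the study of matrix mortality [21]. Let $m\ge2$ and $\mathbb X=\{1,\dots,m,\star\}$, and let $P$ be i.i.d. uniform on $\{1,\dots,m\}$. The source $Q$ has states $0,\dots,m$. On the letter $j$, a state $i\ge1$ moves

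- to $i$, if $i>j$;
- to each of $1,\dots,j-1$, if $i=j$;
- to each of $1,\dots,m$, if $i<j$.

Each such transition has probability $\rho=1/(2m^2)$. State $0$ loops on each $j$ with probability $\rho/2$. The remaining mass of each state, which is at least $1/2$, emits $\star$ and moves to a uniform state. Start $Q$ in its stationary law, whose entries are at least $1/(2m+2)$.

Under $P$, let $I_t$ be the set of states reachable from $\{1,\dots,m\}$ along $X_1^t$. Read it as the integer $\sum_{i\in I_t}2^{i-1}$. While $I_t\ne\emptyset$, the letter $\min I_t$ subtracts one, a smaller letter does nothing, and a larger letter resets the counter to $2^m-1$. Thus $P(I_n\neq\emptyset)$ decays exponentially in $n$ for fixed $m$.

We always have $Q(X_1^n)\ge\nu_0(4m)^{-n}P(X_1^n)$, with equality when $I_n=\emptyset$. Hence $D_*=\log(4m)$ by Corollary 1(a).

To reach zero, the counter must pass $2^{m-1}$ odd values without a reset, and at each of them the next letter must be $1$. So $P(I_n=\emptyset)\le n\,m^{-2^{m-1}}$. When $I_n\ne\emptyset$, we have $Q(X_1^n)\ge(2m)^{-n}P(X_1^n)/(2m+2)$. Therefore

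$$\beta_n(\epsilon)\ge\frac{2^n}{8(m+1)}\,e^{-nD_*}\qquad\text{for all }\epsilon\le\tfrac12\text{ and }n\le\tfrac14m^{2^{m-1}}.\tag{7}$$

| Number of states of $Q$ | 5 | 6 | 7 | 9 |
|---|---|---|---|---|
| (7) holds at least up to $n=$ | $16384$ | $3.8\cdot10^{10}$ | $1.9\cdot10^{24}$ | $9.8\cdot10^{114}$ |

## IV. Proof of Theorem 1

We first reduce the pair of sources to finitely many pieces in which words can be cut and joined. We then prove the lower and the upper bound on the exponent.

### A. Modes and Chains

Fix an integer $K\ge2$ and a set $\mathcal F$ of at most $e^K$ words, each of length at most $K$. Its elements are called *connectors*.

A *mode* is a pair of functions $f,g:\mathbb X^*\to[0,\infty)$ with the same support. We require the following for $h=f$ and $h=g$, **with the same connectors for both**.

- **(M1)** $\sum_{|y|=m}h(y)\le e^{K(m+1)}$ for all $m\ge0$. The support contains a nonempty connector, and $h\ge e^{-K}$ on every connector in the support.
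- **(M2)** For all $y,y'$ there is $z\in\mathcal F$ with $h(yzy')\ge e^{-K}h(y)h(y')$.
- **(M3)** For every $y$ in the support there are $v_t,u_t\in\mathcal F$, $0\le t\le|y|$, such that
$$h(y_{\le t}v_t)\,h(u_{t'}y_{>t'})\ge e^{-K}h(y)\quad\text{whenever }|t-t'|\le1 .$$

A *chain* is a sequence of modes $(f_j,g_j)_{j=1}^k$ with $1\le k\le K$. For a tuple of words $\mathbf y=(y_1,\dots,y_k)$, put $F(\mathbf y)=\prod_jf_j(y_j)$ and $G(\mathbf y)=\prod_jg_j(y_j)$.

**Proposition 1.** *For every pair of finite-dimensional sources there are $K$, $\mathcal F$ and a set $\Gamma$ of at most $e^K$ chains with the following properties.*

- **(D1)** *Let $|x|=n>K$ and $P(x)Q(x)>0$. For some chain in $\Gamma$ there is a factorization $x=z_0y_1z_1\cdots y_kz_k$, with all $z_j\in\mathcal F$, such that $P(x)\le n^KF(\mathbf y)$ and $Q(x)\le n^KG(\mathbf y)$.*
- **(D2)** *For every chain in $\Gamma$ and every $\mathbf y$ there are $z_j\in\mathcal F$ such that $x=z_0y_1z_1\cdots y_kz_k$ satisfies $P(x)\ge e^{-K}F(\mathbf y)$ and $Q(x)\ge e^{-K}G(\mathbf y)$.*

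The proof is in Section V. Overlap and (D1) imply $\Gamma\ne\emptyset$.

Below, $\mathrm p(K)$ denotes a universal polynomial that may change from line to line. We write $U\lesssim V$ for $U\le n^{\mathrm p(K)}V$. The resulting constant $C$ will be polynomial in $K$.

For a mode and $s\in[0,1]$, let $Z_m(s)$ be the sum of $f^sg^{1-s}$ over the words of length $m$ in the support. Put $\bar Z_m=\sum_{i=0}^KZ_{m+i}$ and $\varphi(s)=\limsup_m\frac1m\log Z_m(s)$.

**Lemma 2.** *The function $\varphi$ is continuous and convex on $[0,1]$, and $|\varphi|\le\mathrm p(K)$. Moreover,*

$$Z_m\le e^{m\varphi+\mathrm p(K)}\quad(m\ge0),\qquad\bar Z_m\ge e^{m\varphi-\mathrm p(K)}\quad(m>K).$$

*Proof.* By (M1) and Hölder's inequality, $\varphi\le K$ and $Z_0\le e^K$. Let $m\ge1$, and join $i$ words of length $m$ by (M2). The result and the lengths of the connectors determine the words, so

$$Z_m^i\le\big((K+1)e^K\big)^i\sum_{N=im}^{i(m+K)}Z_N .$$

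Letting $i\to\infty$ gives $\log Z_m\le m\varphi+K^2+K+\log(K+1)$. Taking for $m$ the length of the nonempty connector in (M1) gives $\varphi\ge-\mathrm p(K)$.

Now let $m>K$. Cutting at position $m$ by (M3) gives $Z_N\le e^K\bar Z_m\bar Z_{N-m}$ for $N\ge m$. Suppose that

$$e^K\bar Z_m\sum_{i=0}^Ke^{(i-m)\varphi}<1 .$$

The same inequality then holds with some $\varphi'<\varphi$ in place of $\varphi$. Induction on $N$ gives $Z_N=O(e^{N\varphi'})$, a contradiction. This proves the lower bound on $\bar Z_m$.

Finally, the two bounds show that $\varphi$ is the uniform limit of the continuous convex functions $\frac1m\log\bar Z_m$. ∎

For a chain $\gamma\in\Gamma$ whose modes give the functions $\varphi_1,\dots,\varphi_k$, define $\psi_\gamma=\max_j\varphi_j$.

### B. Lower Bound Analysis

Let $n>K$. Assign each word of length $n$ in the common support to a chain by (D1). There are at most $n^{\mathrm p(K)}$ choices of the connectors and of the lengths $|y_j|$. These lengths sum to within $K(K+1)$ of $n$. Lemma 2 therefore gives, for every $s$,

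$$\sum_{x\text{ assigned to }\gamma}P(x)^sQ(x)^{1-s}\lesssim e^{n\psi_\gamma(s)}.$$

Summing over $\gamma$ proves the upper bound in (5).

Next use $\min\{e^aP,e^bQ\}\le e^{sa+(1-s)b}P^sQ^{1-s}$, choosing $s$ separately for each chain. This proves the upper bound on $M_n$ in (3).

For $2\le n\le K$, both bounds follow from $H_n\le1$, $M_n\le e^{sa+(1-s)b}$ and $n|\psi_\gamma|\le\mathrm p(K)$.

### C. Upper Bound Analysis

Fix $\gamma\in\Gamma$ and a probability vector $(\lambda_1,\dots,\lambda_k)$. Put $m_j=\lceil\lambda_jn\rceil+K+1$. Let $\mathcal Y$ be the set of tuples $\mathbf y$ with $F(\mathbf y)>0$ and $m_j\le|y_j|\le m_j+K$ for all $j$. Define $\mathcal Y^+$ in the same way with upper limits $m_j+4K$.

Write $W_s=F^sG^{1-s}$ and $\Psi(s)=\exp\big(n\sum_j\lambda_j\varphi_j(s)\big)$. By Lemma 2,

$$e^{-\mathrm p(K)}\Psi(s)\le\sum_{\mathcal Y}W_s\le\sum_{\mathcal Y^+}W_s\le e^{\mathrm p(K)}\Psi(s).\tag{8}$$

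Let $\omega(p,q)$ be either $\min\{e^ap,e^bq\}$ or $p^sq^{1-s}\mathbb 1\{pq>0\}$. Both functions are nondecreasing, homogeneous of degree one and superadditive. By superadditivity, $\sum_{|x|=N}\omega(P(x),Q(x))$ is nonincreasing in $N$.

Property (D2) maps $\mathcal Y^+$ to words with lengths in $[n,n+\mathrm p(K)]$. This map is at most $e^{\mathrm p(K)}$-to-one, because the image and the lengths of the pieces determine the tuple. Hence

$$\sum_{\mathcal Y^+}\omega(F,G)\le e^{\mathrm p(K)}\sum_{|x|=n}\omega(P(x),Q(x)).\tag{9}$$

For a given $s$, choose $\gamma$ and $\lambda$ with $\Psi(s)=e^{n\psi(s)}$. Then (8) and (9) prove the lower bound in (5). Since $H_n\le1$, it follows that every $\psi_\gamma\le0$.

The remaining step replaces the local limit theorem that one would use for memoryless sources.

**Lemma 3.** *For all $\gamma,\lambda,a,b$ there is $s\in[0,1]$ such that*

$$e^{sa+(1-s)b}\Psi(s)\lesssim\sum_{\mathcal Y^+}\min\{e^aF,e^bG\}.$$

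*Proof.* Put $\ell=\log\frac{e^aF}{e^bG}$ and $J_s(\ell)=\max\{s\ell,-(1-s)\ell\}$. Then

$$\min\{e^aF,e^bG\}=e^{sa+(1-s)b}\,W_s\,e^{-J_s(\ell)}.\tag{10}$$

Let $\mu_s$ be the probability measure on $\mathcal Y$ proportional to $W_s$. If $\mu_1(\ell\le0)\ge\frac12$, then (8) and (10) give the claim with $s=1$. If $\mu_0(\ell>0)\ge\frac12$, they give it with $s=0$. Otherwise, by continuity, there is $s\in(0,1)$ with $\mu_s(\ell\le0)=\frac12$. Fix this $s$ and put $\theta=\min\{s,1-s\}$.

*Step 1: most tuples can be cut anywhere at little cost.* For a word $y$ in the support of a mode, take the connectors of (M3) and put

$$p_t(y)=f(y_{\le t}v_t),\qquad q_t(y)=f(u_ty_{>t}),\qquad\delta_t^f(y)=K+\log\frac{p_t(y)q_t(y)}{f(y)} .$$

Define $\delta^g_t$ likewise. By (M3), both are nonnegative, and

$$p_t/p_{t'}\le e^{\delta^f_t},\qquad q_t/q_{t'}\le e^{\delta^f_t}\qquad(|t-t'|\le1).\tag{11}$$

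Writing $\bar Z_{j,m}$ for the sums of the $j$th mode, Lemma 2 gives

$$\mathbb E_{\mu_s}\sum_{j,t}e^{s\delta^f_t(y_j)+(1-s)\delta^g_t(y_j)}\le\sum_j\frac{e^K}{\bar Z_{j,m_j}}\sum_{N=m_j}^{m_j+K}\sum_{t=0}^N\bar Z_{j,t}\bar Z_{j,N-t}\lesssim1 .$$

By Markov's inequality, there is $R$ with $K^2+3K\le R\le\mathrm p(K)\log n$ for which the following has $\mu_s$-probability at least $\frac34$: all the numbers $\delta^f_t(y_j)$ and $\delta^g_t(y_j)$ are at most $R/\theta$. Call such tuples *smooth*. The smooth tuples with $\ell\le0$ have mass at least $\frac14$, and so do those with $\ell>0$.

*Step 2: interpolate between two smooth tuples.* Take smooth $\mathbf y,\mathbf y'$ with $\ell(\mathbf y)\le0<\ell(\mathbf y')$. For $0\le j\le k$ let

$$\mathbf h^j=(y'_1,\dots,y'_j,y_{j+1},\dots,y_k).$$

Between $\mathbf h^{j-1}$ and $\mathbf h^j$ insert stages $t=0,\dots,m_j+K$. At stage $t$, the $j$th word is obtained by joining $(y'_j)_{\le t}v_t$ to $u_t(y_j)_{>t}$ with (M2). Here $v_t$ belongs to $y_j'$ and $u_t$ to $y_j$, and an index exceeding the length of a word is read as that length. This gives a list of tuples in $\mathcal Y^+$ leading from $\mathbf y$ to $\mathbf y'$.

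Give each entry of the list nominal weights $F^*,G^*$. For $\mathbf h^j$ they are $F,G$. At an inserted stage, $F^*$ is $F$ with its $j$th factor replaced by $p_t(y_j')q_t(y_j)$, and $G^*$ is defined likewise. By (M2), $F\ge e^{-K}F^*$ and $G\ge e^{-K}G^*$.

Consecutive entries differ in $\log F^*$ by at most $2R/\theta$. Between inserted stages this is (11). From $\mathbf h^{j-1}$ to stage $0$, the ratio of the weights is

$$\frac{p_0(y_j')}{p_0(y_j)}\,e^{\delta_0^f(y_j)-K},$$

and each $p_0$ lies in $[e^{-K},e^{K(K+1)}]$ by (M1). The step from the last stage to $\mathbf h^j$ is symmetric. The same bound holds for $\log G^*$.

Thus $\ell^*=\log\frac{e^aF^*}{e^bG^*}$ moves in steps of at most $4R/\theta$, and at some step it passes from a nonpositive to a positive value. At those two entries, $J_s(\ell^*)$ is at most $4R(1-s)/\theta$ and $4Rs/\theta$, respectively. So one of them, say $\mathbf h$, has $J_s(\ell^*)\le4R$.

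*Step 3: count.* Let $\tilde{\mathbf h}$ be the entry in the same position when $\mathbf y$ and $\mathbf y'$ exchange roles. Denote its nominal weights by $\tilde F^*,\tilde G^*$. By (M3), $F^*\tilde F^*\ge e^{-2K}F(\mathbf y)F(\mathbf y')$, and likewise for $G$. Applying (10) to the nominal weights gives

$$e^{sa+(1-s)b}W_s(\mathbf y)W_s(\mathbf y')\le e^{4K+4R}\min\{e^aF(\mathbf h),e^bG(\mathbf h)\}\,W_s(\tilde{\mathbf h}).$$

The pair $(\mathbf y,\mathbf y')$ is determined by $(\mathbf h,\tilde{\mathbf h})$, the position in the list, and the lengths $|y_j|,|y_j'|$. There are at most $n^{\mathrm p(K)}$ choices of the position and lengths. Summing over the pairs and using (8), we obtain

$$e^{sa+(1-s)b}\Psi(s)^2\lesssim\Psi(s)\sum_{\mathcal Y^+}\min\{e^aF,e^bG\}.\qquad∎$$

Lemma 3 and (9) show that, for every $\gamma$ and $\lambda$,

$$\log M_n(a,b)\ge\min_s\Big[sa+(1-s)b+n\sum_j\lambda_j\varphi_j(s)\Big]-\mathrm p(K)\log n .$$

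The bracket is linear in $\lambda$, and continuous and convex in $s$. By the minimax theorem, maximizing over $\lambda$ replaces $\sum_j\lambda_j\varphi_j$ with $\psi_\gamma$. Maximizing over $\gamma$ completes (3).

### D. Proof of (4) and Corollary 1

Let $\Lambda(a,b)$ be the max–min expression in (3). It satisfies $\Lambda(a+c,b+c)=\Lambda(a,b)+c$. Also $\Lambda(a,b)<0$ exactly when $b<nE(a/n)$. Put $a=\log(1/\epsilon)$.

If $b$ is below the left side of (4), then $\Lambda(a,b)<-\Delta_n$, so $M_n(a,b)<1$. The minimizing test has $P_0\le\epsilon$ and $P_1\le e^{-b}$.

If the right side of (4) is finite and equals $b$, then $\Lambda(a,b)\ge\Delta_n$, so $M_n(a,b)\ge2$. Every test with $P_0\le\epsilon$ then has $P_1\ge e^{-b}$. This proves Theorem 1. ∎

Corollary 1(c) is (3) at $a=b=0$. The curve indexed by $\gamma$ is infinite for $r<-\psi_\gamma(1)$, and it is finite and convex for $r>-\psi_\gamma(1)$. Hence $E$ has finitely many discontinuities, and (4) gives (b).

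For (a), the ratio $-\psi(s)/(1-s)$ is nondecreasing, because $\psi$ is convex and $\psi(1)\le0$. The left side of (4) shows that the lower limit of the exponent is at least this ratio for each $s<1$. It is therefore at least $D_*$.

Conversely, suppose $D_*<\infty$. Hölder's inequality on the two decision regions gives $H_n(s)\le\epsilon_n^s+\beta_n(\epsilon_n)^{1-s}$. Fix $T>0$ and take $s=1-T/n$. By (5),

$$e^{-C-TD_*}\le\epsilon_n^{1-T/n}+\beta_n(\epsilon_n)^{T/n}.$$

The first term on the right tends to zero, so the upper limit of the exponent is at most $D_*+C/T$. Let $T\to\infty$. ∎

## V. Proof of Proposition 1 and Theorem 2

Whenever we define a pair $(f,g)$ below, we reset both functions to zero where $fg=0$. This preserves (M2) and (M3), since they are proved for $f$ and $g$ simultaneously.

### A. Hidden Markov Sources

At most $d/\kappa$ letters have $A_x\ne0$. Let $\mathcal F$ consist of all words of length at most $d^2$ in these letters. For vertices $(i,l)$ and $(i',l')$ of one cyclic component $\mathcal C$, put

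$$f(y)=A_y(i,i'),\qquad g(y)=B_y(l,l').$$

Property (M1) holds because the entries are probabilities and positive values on $\mathcal F$ are at least $\kappa^{d^2}$. For (M2), use the label of a shortest path from $(i',l')$ to $(i,l)$.

For (M3), the empty word is trivial, so let $y=x_1\cdots x_m$ be in the support with $m\ge1$. Let $I_t$ be the set of states visited at time $t$ by the $A$-paths labelled $y$ from $i$ to $i'$. Define $I'_t$ likewise for $B$. Then $I_t\times I_t'\subseteq\mathcal C$. Put

$$\hat p_t=\max_{e\in I_t}A_{y_{\le t}}(i,e),\qquad\hat q_t=\max_{e\in I_t}A_{y_{>t}}(e,i').$$

Expand $f(y)$ over the states at times $t$ and $t+1$. There are at most $d^2$ positive terms, and the middle factor of each lies in $[\kappa,1]$. Hence

$$f(y)\le d^2\kappa^{-1}\hat p_{t_1}\hat q_{t_2}\qquad(t_1,t_2\in\{t,t+1\}),$$

and likewise for $g$. Let $v_t$ label a shortest path from the pair of states maximizing the prefix weights to $(i',l')$. Let $u_t$ label a shortest path from $(i,l)$ to the pair maximizing the suffix weights. Each costs a factor at least $\kappa^{d^2}$, which gives (M3).

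Attaching fixed words at both ends shows that the function $\varphi$ of this mode depends only on $\mathcal C$. It therefore equals (6).

A path starting in $\operatorname{supp}\pi\times\operatorname{supp}\nu$ has an entry vertex and an exit vertex in each cyclic component that it meets. These pairs of vertices define its chain. Let $\Gamma$ be the set of nonempty chains so obtained. At most $d^2$ edges of a path lie outside the cyclic components. Their labels give (D2) with the factor $\kappa^{d^2+1}$.

For (D1), let $n>d^2$ and expand $P(x)Q(x)$ over the paths of the product graph labelled $x$. Group the paths by their entry and exit vertices and times. There are at most $N=d^2(d^2(n+1))^{2d^2}$ groups.

The weight of a group is at most $P'Q'$. Here $P'\le P(x)$ is the weight of the $A$-paths through the prescribed states at the prescribed times, and $Q'\le Q(x)$ is defined likewise. Some group has $P'Q'\ge P(x)Q(x)/N$. For this group,

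$$P(x)\le NP'\le NF(\mathbf y),\qquad Q(x)\le NQ'\le NG(\mathbf y).$$

All requirements thus hold with $K=O(d^2\log(2d/\kappa))$. Together with Section IV, this proves Theorem 2. ∎

### B. General Finite-Dimensional Sources

Paths can now cancel, so the product graph is no longer available. We use three classical theorems. A *factorization tree* is an ordered tree labelled by words, in which each internal node is the concatenation of its children. A node is *wide* if it has more than two children.

- **Simon [18].** Let $\eta$ be a morphism from $\mathbb X^+$ to a finite semigroup $S$. Every product $y_1\cdots y_m$ of nonempty words has a factorization tree with leaves $y_1,\dots,y_m$ and height at most $9|S|$, in which $\eta$ maps all children of each wide node to one idempotent.
- **Wedderburn [22].** Every subalgebra of $M_d(\mathbb C)$, unital or not, is a vector-space direct sum $\mathcal S_1\oplus\dots\oplus\mathcal S_q\oplus\mathcal N$. The $\mathcal S_i$ are mutually annihilating subalgebras isomorphic to full matrix algebras, and $\mathcal N$ is an ideal with $\mathcal N^d=0$.
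- **Finite unions theorem [23].** For each $d$ there is $r_0$ with the following property. Every two-colouring of the nonempty subsets of $\{1,\dots,r_0\}$ admits $d$ disjoint nonempty sets all of whose nonempty unions have the same colour.

Constants in this subsection depend only on the representation (2). We will use finitely many connectors and chains, and choose $\mathcal F$ and $K$ at the end.

#### 1) Irreducible sets of words

Put $\Phi(y)=(A_y,B_y)$. For a set of words $\mathsf L$, let $\mathcal A_{\mathsf L}$ and $\mathcal B_{\mathsf L}$ be the linear spans of the $A_y$ and of the $B_y$ with $y\in\mathsf L$. Write

$$[\mathsf L]=\mathcal A_{\mathsf L}\times\mathcal B_{\mathsf L},\qquad\dim\mathsf L=\dim\mathcal A_{\mathsf L}+\dim\mathcal B_{\mathsf L}.$$

Call a nonempty $\mathsf L$ *irreducible* if it is not a finite union of sets of smaller dimension. By induction on the dimension, every nonempty set is a finite union of irreducible sets. A *box* is a product of two linear subspaces. The definition gives at once:

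**(I)** If $\mathsf L$ is irreducible and finitely many boxes cover $\Phi(\mathsf L)$, then one of them contains $[\mathsf L]$.

**Lemma 4.** *Let $\mathsf L_1,\dots,\mathsf L_k$ be irreducible. There are $c>0$ and a finite set of tuples $(z_j)\in\prod_j\mathsf L_j$ with the following property. For any nonzero multilinear maps $\Theta$ on $\prod_j\mathcal A_{\mathsf L_j}$ and $\Theta'$ on $\prod_j\mathcal B_{\mathsf L_j}$, with values in $\mathbb C$ or $M_d(\mathbb C)$, one of these tuples satisfies*

$$\|\Theta(A_{z_1},\dots,A_{z_k})\|\ge c\|\Theta\|,\qquad\|\Theta'(B_{z_1},\dots,B_{z_k})\|\ge c\|\Theta'\|.$$

*Proof.* The words $z\in\mathsf L_1$ with $\Theta(A_z,\cdot)=0$ span a proper subspace of $\mathcal A_{\mathsf L_1}$, and likewise for $\Theta'$. By (I), some $z_1$ leaves both maps nonzero. Choose $z_2,\dots,z_k$ in the same way. Each pair $(\Theta,\Theta')$ of norm one thus has a tuple at which both values are nonzero, and the same tuple works in a neighbourhood of the pair. Compactness of the product of the unit spheres finishes the proof. ∎

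Let $\mathsf N$ be a regular language. Its syntactic congruence has finitely many classes, and $\mathsf N$ is a union of classes. Write each class as a finite union of irreducible sets, called *cells*.

For a cell $\mathsf J$ and a letter $x$, the set $\mathsf Jx$ lies in one class. Preimages of boxes under multiplication by $\Phi(x)$ are boxes. So (I) gives a cell $\mathsf J'$ of that class with

$$[\mathsf J]\,\Phi(x)\subseteq[\mathsf J'].\tag{12}$$

The same holds for multiplication on the left.

**Lemma 5.** *There is a finite family $\mathcal L$ of irreducible regular subsets of $\mathbb X^+$, each closed under concatenation, with the following property. Every nonempty word has a factorization tree of bounded height, whose leaves are letters, in which the children of each wide node all belong to one member of $\mathcal L$.*

*Proof.* We prove the corresponding statement for products $y_1\cdots y_m$, with leaves $y_i$ taken from any nonempty regular $\mathsf N\subseteq\mathbb X^+$ closed under concatenation. The lemma follows from the case $\mathsf N=\mathbb X^+$. We use induction on $\dim\mathsf N$. If $\mathsf N$ is irreducible, one node suffices.

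Otherwise, by (I), every cell contained in $\mathsf N$ has dimension less than $\dim\mathsf N$. Fix one choice of $\mathsf J'$ in (12) for each $\mathsf J$ and $x$. This defines a deterministic finite automaton on the cells, which we start at a cell containing the empty word. Each word $y$ leads to a cell $\mathsf J(y)$ of its own class, and $\Phi(y)\in[\mathsf J(y)]$.

Apply Simon's theorem with the transition morphism $\eta$ of this automaton. The children of a wide node lie in $\mathsf N_e=\mathsf N\cap\eta^{-1}(e)$ for an idempotent $e$. This set is regular and closed under concatenation. All its words lead to one cell $\mathsf J\subseteq\mathsf N$, so

$$\dim\mathsf N_e\le\dim\mathsf J<\dim\mathsf N .$$

The induction hypothesis, applied to the finitely many $\mathsf N_e$, replaces each wide node by a tree of bounded height of the required kind. ∎

#### 2) Construction of the modes

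For $\mathsf L\in\mathcal L$, the spaces $\mathcal A_{\mathsf L}$ and $\mathcal B_{\mathsf L}$ are algebras. Fix Wedderburn decompositions of both. Let $\alpha$ be the projection of $\mathcal A_{\mathsf L}$ onto one simple summand $\mathcal S$. Let $\alpha'$ be the projection of $\mathcal B_{\mathsf L}$ onto one simple summand $\mathcal S'$. Both are algebra homomorphisms. Define

$$f(y)=\|\alpha(A_y)\|,\qquad g(y)=\|\alpha'(B_y)\|\qquad(y\in\mathsf L),$$

and $f=g=0$ outside $\mathsf L$. We check that each of these finitely many pairs is a mode.

For (M1), Lemma 4 gives a word of $\mathsf L$ with $fg>0$, which we include among the connectors. The remaining bounds hold for large $K$.

For (M2), note that $U\mathcal SV\ne\{0\}$ for all nonzero $U,V\in\mathcal S$. By compactness, the map $T\mapsto\alpha(A_yTA_{y'})$ on $\mathcal A_{\mathsf L}$ has norm at least a constant times $f(y)f(y')$, for $y,y'$ in the support. The same holds for $B$, so Lemma 4 applies.

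For (M3), let $y=x_1\cdots x_m$ be in the support, and use the cells of $\mathsf L$. Start with cells $\mathsf J_0$ and $\mathsf J'_m$ containing the empty word. By (12), choose cells $\mathsf J_t$ in the class of $y_{\le t}$ and $\mathsf J_t'$ in the class of $y_{>t}$ such that

$$[\mathsf J_t]\,\Phi(x_{t+1})\subseteq[\mathsf J_{t+1}],\qquad\Phi(x_{t+1})\,[\mathsf J'_{t+1}]\subseteq[\mathsf J'_t].$$

Then $\Phi(y_{\le t})\in[\mathsf J_t]$ and $\Phi(y_{>t})\in[\mathsf J'_t]$. The sets $\mathsf J_t\mathsf J_t'$, $y_{\le t}\mathsf J_t'$ and $\mathsf J_ty_{>t}$ lie in $\mathsf L$.

Let $\hat p_t$ be the norm of $V\mapsto\alpha(A_{y_{\le t}}V)$ on $\mathcal A_{\mathsf J_t'}$. Let $\hat q_t$ be the norm of $U\mapsto\alpha(UA_{y_{>t}})$ on $\mathcal A_{\mathsf J_t}$. The inclusions give $\hat p_{t+1}\le c_1\hat p_t$ and $\hat q_t\le c_1\hat q_{t+1}$.

Every bilinear map $\Theta$ on finite-dimensional spaces satisfies

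$$\|\Theta(U,V)\|\le c_\Theta\,\|\Theta(U,\cdot)\|\,\|\Theta(\cdot,V)\|,$$

because it descends to the quotients on which these two seminorms are norms. Apply this to $\Theta(U,V)=\alpha(UA_{x_{t+1}}V)$ on $\mathcal A_{\mathsf J_t}\times\mathcal A_{\mathsf J'_{t+1}}$. Only finitely many such maps occur, so $f(y)\le c_2\hat p_{t+1}\hat q_t$. Consequently,

$$f(y)\le c_3\,\hat p_{t_1}\hat q_{t_2}\qquad(t_1,t_2\in\{t,t+1\}).$$

The same argument applies to $B$ with the same cells. Lemma 4 supplies $v_t\in\mathsf J_t'$ and $u_t\in\mathsf J_t$ that attain these norms up to a constant, for $A$ and $B$ simultaneously. This is (M3).

#### 3) Proof of (D2)

Consider a sequence of modes $(\mathsf L_j,\alpha_j,\alpha_j')_{j=1}^k$ with summands $\mathcal S_j,\mathcal S_j'$. Call it *admissible* if there are words $w_0,\dots,w_k$ with

$$\pi A_{w_0}\mathcal S_1A_{w_1}\cdots\mathcal S_kA_{w_k}\tau\ne\{0\},\qquad\nu B_{w_0}\mathcal S'_1B_{w_1}\cdots\mathcal S'_kB_{w_k}\tau'\ne\{0\}.$$

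Fix an admissible sequence and its words. The algebra $\mathcal R=\bigotimes_j\mathcal A_{\mathsf L_j}$ inherits a Wedderburn decomposition. In it, $\mathcal S=\bigotimes_j\mathcal S_j$ is a simple summand, with projection $\alpha=\bigotimes_j\alpha_j$. Define a linear form on $\mathcal R$ by

$$\chi(U_1\otimes\dots\otimes U_k)=\pi A_{w_0}U_1A_{w_1}\cdots U_kA_{w_k}\tau .$$

By admissibility, $\chi$ does not vanish on $\mathcal S$.

We claim that if $\alpha(U)\ne0$, then the ideal spanned by $\mathcal RU\mathcal R$ contains $\mathcal S$. By simplicity, the ideal contains an element $V$ with $\alpha(V)=e$, the unit of $\mathcal S$. Then $eVe=e+N$ with $N=eNe$ nilpotent. Multiplying by the finite sum $e-N+N^2-\cdots$ shows that $e$ is in the ideal, which proves the claim.

For $U\in\mathcal R$, consider the multilinear form

$$\Theta_U(T_1,T_1',\dots,T_k,T_k')=\chi\Big(\big(\textstyle\bigotimes_jT_j\big)\,U\,\big(\bigotimes_jT_j'\big)\Big),\qquad T_j,T_j'\in\mathcal A_{\mathsf L_j}.$$

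By the claim, $\Theta_U=0$ implies $\alpha(U)=0$. Both are linear in $U$, so $\|\alpha(U)\|\le c_4\|\Theta_U\|$.

Let $F(\mathbf y)>0$, since otherwise (D2) is trivial. Taking $U=\bigotimes_jA_{y_j}$ gives $F(\mathbf y)\le c_4\|\Theta_U\|$, and the same holds for $B$ and $G$. Apply Lemma 4 to $\mathsf L_1,\mathsf L_1,\dots,\mathsf L_k,\mathsf L_k$. It yields words $u_j,v_j$ from a finite set such that

$$x=w_0\,u_1y_1v_1\,w_1\cdots u_ky_kv_k\,w_k$$

satisfies $P(x)\ge c_5F(\mathbf y)$ and $Q(x)\ge c_5G(\mathbf y)$. This is (D2) for every admissible sequence.

#### 4) Proof of (D1)

Let $\sigma_{\mathsf L}$ be the sum of the projections of $\mathcal A_{\mathsf L}$ onto its simple summands. It is a homomorphism with kernel $\mathcal N$. Define $\sigma'_{\mathsf L}$ likewise on $\mathcal B_{\mathsf L}$. Let $|x|=n\ge2$ and $P(x)Q(x)>0$, and take the tree of Lemma 5 for $x$.

An *expression* is a factorization of $x$ in which each factor is of one of two kinds. A *plain* factor is a node of the tree. A *projected* factor is a word of a specified $\mathsf L\in\mathcal L$. The $P$-value of an expression is the modulus of the product in (2), with $A_y$ for a plain factor and $\sigma_{\mathsf L}(A_y)$ for a projected one. Its $Q$-value is defined likewise.

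Start with the single plain factor $x$, whose values are $P(x)$ and $Q(x)$. A plain node that is not wide can be replaced by its children without changing either value.

Now consider a plain wide node with children $y_1,\dots,y_m\in\mathsf L$. For $T\subseteq\{1,\dots,m\}$, keep the children indexed by $T$ plain and project the others. Write the two resulting values as $|\mathsf p(T)|$ and $|\mathsf q(T)|$. The $i$th child contributes

$$\sigma_{\mathsf L}(A_{y_i})+\mathbb 1\{i\in T\}\big(A_{y_i}-\sigma_{\mathsf L}(A_{y_i})\big),$$

and the difference lies in the ideal $\mathcal N$. Since $\mathcal N^d=0$, the function $\mathsf p$ is a polynomial of degree less than $d$ in the indicators. So, for disjoint nonempty $U_1,\dots,U_d\subseteq T$,

$$\sum_{I\subseteq\{1,\dots,d\}}(-1)^{|I|}\,\mathsf p\Big(T\setminus\bigcup_{i\in I}U_i\Big)=0.\tag{13}$$

The same identity holds for $\mathsf q$.

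Suppose $|T|\ge r_0$. Split $T$ into $r_0$ parts, each of size at least $|T|/(2r_0)$. We claim that some nonempty union $U$ of parts satisfies both

$$|\mathsf p(T\setminus U)|\ge2^{-d}|\mathsf p(T)|\quad\text{and}\quad|\mathsf q(T\setminus U)|\ge2^{-d}|\mathsf q(T)|.$$

If not, colour each nonempty union by an inequality that it violates. The finite unions theorem gives disjoint $U_1,\dots,U_d$ all of whose $2^d-1$ nonempty unions violate the same inequality. This contradicts (13).

Start from $T=\{1,\dots,m\}$ and apply the claim repeatedly. After at most $2r_0\log m+1$ steps we have $|T|<r_0$, and both values have dropped by at most a factor $n^{O(1)}$. Since $\sigma_{\mathsf L}$ and $\sigma'_{\mathsf L}$ are homomorphisms, consecutive projected children merge into one projected factor. The wide node has thus been replaced by fewer than $2r_0$ factors.

Process the tree from the root down. Its height is bounded, so only boundedly many nodes are processed. We end with boundedly many factors, of which the plain ones are letters. This gives $x=z_0y_1z_1\cdots y_kz_k$, with $k$ and all $|z_j|$ bounded, such that

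$$P(x)\le n^{O(1)}\,\big|\pi A_{z_0}\sigma_{\mathsf L_1}(A_{y_1})A_{z_1}\cdots\sigma_{\mathsf L_k}(A_{y_k})A_{z_k}\tau\big| .$$

The same inequality holds for $Q$ with the same factorization. For large $n$ we have $k\ge1$.

Expand each $\sigma_{\mathsf L_j}$ into its simple projections and keep the largest term. Do the same, separately, for $Q$. Both terms are nonzero, so the selected modes form an admissible sequence with $w_j=z_j$. They satisfy $P(x)\le n^{O(1)}F(\mathbf y)$ and $Q(x)\le n^{O(1)}G(\mathbf y)$.

Let $\Gamma$ consist of the admissible sequences whose length is within the bound just obtained. Let $\mathcal F$ contain all connectors used above, and take $K$ large enough. This proves Proposition 1. ∎
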